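\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\def\F{\mathcal F}\def\PP{\mathcal P}\def\Var{\operatorname{Var}}\def\one{\mathbf 1}
\begin{document}

\title{\bf The Bahadur representation for sample quantiles when the mixing coefficients do not tend to zero}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} We study sample quantiles of an identically distributed, possibly nonstationary sequence, assuming only that one $\varphi$-mixing coefficient satisfies $\varphi(m)\le c<1/2$. Ties are allowed. The Bahadur remainder is then $O(n^{-3/4}\exp\{Cc\sqrt{\log n}\})$ a.s., where $C$ is bounded as long as $c$ stays away from $1/2$. For every $c\in(0,1/2)$ this rate is optimal up to the value of $C$, and for $c=1/2$ the sample median can be inconsistent. The proof rests on a variance inequality that is sharp in the same sense.\\
{\bf Keywords:} Bahadur representation; sample quantiles; $\varphi$-mixing coefficient; variance inequality\\
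{\it Mathematics Subject Classification:} 62G30, 60F15, 60E15

\section{Introduction}

Let $X_1,X_2,\dots$ be real random variables with the same distribution function $F$, and put $F_n(x)=n^{-1}\sum_{i\le n}\one(X_i\le x)$. For a distribution function $G$ write $G^{-1}(p)=\inf\{x:G(x)\ge p\}$. The population and sample quantiles of order $p\in(0,1)$ are $\xi_p=F^{-1}(p)$ and $\xi_{p,n}=F_n^{-1}(p)$. When $F'(\xi_p)=f(\xi_p)>0$, the Bahadur remainder is
$$R_n(p)=\xi_{p,n}-\xi_p+\frac{F_n(\xi_p)-p}{f(\xi_p)}.$$
It was introduced by Bahadur \cite{Ba}, and Kiefer \cite{Ki} found its exact order.

\medskip
\textbf{Theorem 1.1.} {\it If the $X_i$ are i.i.d., $f(\xi_p)>0$ and $F''$ is bounded near $\xi_p$, then $\limsup_n(n/\log\log n)^{3/4}|R_n(p)|$ is a.s. a finite positive constant.}
\medskip

To describe the dependent case, let $\F_k^l=\sigma(X_i:k\le i\le l)$ and
$$\varphi(n)=\sup\{|P(B|A)-P(B)|:\ k\ge1,\ A\in\F_1^k,\ P(A)>0,\ B\in\F_{k+n}^\infty\}.$$
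The sequence is called $\varphi$-mixing if $\varphi(n)\to0$. Sen \cite{Se} extended the representation to such sequences under a summability condition. Babu and Singh \cite{BS} reached Kiefer's order for stationary sequences with $\sum\varphi^{1/2}(n)<\infty$. Other decay conditions are treated by Wu \cite{Wu} and by Yang and Yu \cite{YY}. Yang, Hu and Wang \cite{YHW} assume a common marginal law in place of stationarity. They obtain $R_n(p)=O(n^{-3/4}\log n)$ a.s. when $\varphi(n)=O(n^{-3})$ and there are no ties, and $R_n(p)=O(n^{-1/2}(\log n)^{1/2})$ a.s. when $\sum\varphi^{1/2}(n)<\infty$.

The setting of \cite{YHW} suggests a question: \emph{must the coefficients tend to zero at all?} For stationary sequences the question hardly arises. There $\varphi(m)<1/2$ makes the tail $\sigma$-field trivial, and Bradley's zero--one law (see \cite{Br}) then forces $\varphi(n)\to0$. Without stationarity, small coefficients need not decay. For example, take independent blocks of lengths $4,8,16,\dots$, each with a density $1+\varepsilon uv$ on the unit cube, where $u$ and $v$ are centered $\pm1$-valued functions of the first and last quarter of the block. For small $\varepsilon>0$ this sequence has uniform marginals and small $\varphi(1)$, but it is not even $\alpha$-mixing.

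The known variance bounds suggest that the exponent $3/4$ should deteriorate as $\lim\varphi(n)$ increases. They have the form $Cn\exp\{C\sum_{2^i\le n}\rho(2^i)\}$, where $\rho\le2\varphi^{1/2}$ is the maximal correlation coefficient; see Peligrad \cite{P87} and the recent refinement by Matsui \cite{Ma}. Without decay they lose a power of $n$. In terms of $\rho$ this loss is real: a stationary Gaussian sequence with spectral density $|\lambda|^{-\gamma}$, $0<\gamma<1$, has $\rho(1)<1$ by the Helson--Szeg\H o theorem \cite{HS}, and its sums have variance of order $n^{1+\gamma}$. For Markov chains there is no loss \cite[Proposition 13]{P12}, but there the coefficients decay automatically. The condition $\varphi(m)<1/2$ itself is known to reduce higher moments of partial sums to their variances \cite[Theorem 6.17]{MPU}, and Hafouta \cite{Ha} uses it in this way together with a polynomial $\alpha$-mixing rate.

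We show that the exponent does not deteriorate. If $\varphi(m)\le c<1/2$ for a single $m$, then $|R_n(p)|\le n^{-3/4+o(1)}$ a.s. More precisely, the worst possible remainder is $n^{-3/4}\exp\{\Theta(c\sqrt{\log n})\}$ for $c$ bounded away from $1/2$, and at $c=1/2$ consistency fails. To our knowledge, neither this representation nor the variance inequality behind it was known without decay of the coefficients. When the coefficients decay quickly, the logarithmic factors in \cite{BS,YHW} remain smaller than ours.

Several ingredients have earlier sources. Lemma 3.1 rests on a lemma of Sethuraman and Varadhan \cite{SV}. The tail bound in Lemma 3.2 is the Ottaviani--Hoffmann-J\o rgensen argument, adapted to $\varphi$-coefficients by Peligrad \cite{P85}. Blocks of comparable variance are used in \cite{Ha}. Square summability over scales, which produces the term $\sqrt{\log n}$, has a precedent in the description of absolutely regular Gaussian sequences \cite{IR}. The recursion in Lemma 3.6 is patterned on Dyson's hierarchical model \cite{Dy}. The main new step is Lemma 3.4.

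Section 2 states the results, Section 3 contains the lemmas, and Section 4 proves the theorems. A number $c_0\in(0,1/2)$ is fixed throughout. The letters $C,C_1,C_2$ denote positive constants depending only on $c_0$, and $C$ may change from line to line. We write $\|\cdot\|$ for the $L^2$ norm. Taking functions of the individual terms, adjoining an independent i.i.d. sequence, and concatenating independent blocks all preserve an upper bound on $\varphi(m)$; the last two facts follow from Fubini's theorem.

\section{Main results}

Our only assumption on the dependence is
\begin{equation}
\varphi(m)\le c\quad\text{for some integer $m\ge1$ and some $c\in(0,c_0]$.}\tag{2.1}
\end{equation}
The first theorem does not require a common marginal law.

\medskip
\textbf{Theorem 2.1.} {\it Assume (2.1). Let $Y_i=h_i(X_i)$ be centered and square integrable, $S_k=\sum_{i\le k}Y_i$ and $v_n=\sum_{i\le n}EY_i^2$. For $n\ge2$, with $L_n=C(\log n)^2\exp\{Cc\sqrt{\log n}\}$,
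\begin{equation}
ES_n^2\le mL_nv_n.\tag{2.2}
\end{equation}
If also $|Y_i|\le M$, then for every integer $r\ge1$,
\begin{equation}
P\Big(\max_{k\le n}|S_k|>r\big(6\sqrt{mL_nv_n}+mM\big)\Big)\le m(3/4)^r.\tag{2.3}
\end{equation}}

\textbf{Theorem 2.2.} {\it Assume (2.1), and let the $X_i$ have an arbitrary common distribution function $F$. With probability 1, for all large $n$ and all $-\infty\le x<y\le\infty$,
\begin{equation}
|(F_n-F)(y)-(F_n-F)(x)|\le e^{Cc\sqrt{\log n}}\bigg(\sqrt{\frac{F(y)-F(x)}n}+\frac1n\bigg).\tag{2.4}
\end{equation}}

\textbf{Theorem 2.3.} {\it In addition to the assumptions of Theorem 2.2, let $0<p_1\le p_2<1$, and let $F$ have a positive Lipschitz density on an open interval containing $[\xi_{p_1},\xi_{p_2}]$. With probability 1,
\begin{equation}
\sup_{p_1\le p\le p_2}|R_n(p)|=O\big(n^{-3/4}e^{Cc\sqrt{\log n}}\big),\quad n\to\infty.\tag{2.5}
\end{equation}}

For a $\varphi$-mixing sequence, however slowly it mixes, (2.5) holds with $c$ arbitrarily small. The next two theorems show that the rate and the threshold $1/2$ cannot be improved.

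\medskip
\textbf{Theorem 2.4.} {\it There is an absolute constant $\kappa>0$ with the following property. For every $c\in(0,1/2)$ there is a sequence with uniform marginals on $(0,1)$, no ties and $\varphi(1)\le c$, such that with probability 1
\begin{equation}
R_n(1/2)\ge n^{-3/4}e^{\kappa c\sqrt{\log n}}\quad\text{for infinitely many }n.\tag{2.6}
\end{equation}
For this sequence and $Y_i=\one(X_i\le1/2)-1/2$, we also have $ES_n^2\ge e^{\kappa c\sqrt{\log n}}v_n$ for infinitely many $n$.}

\medskip
\textbf{Theorem 2.5.} {\it There is a sequence with uniform marginals on $(0,1)$, no ties and $\varphi(n)=1/2$ for all $n\ge1$, such that $|\xi_{1/2,n}-\xi_{1/2}|\to1/4$ a.s.}

\section{Preliminary lemmas}

In Lemmas 3.1--3.5 we consider $X_1,\dots,X_n$ with $\varphi(1)\le c\le c_0$, $c>0$. Put $\F_k=\F_1^k$, with $\F_0$ trivial. Then
\begin{equation}
|P(B|\F_k)-P(B)|\le c\quad\text{a.s.},\qquad B\in\F_{k+1}^n.\tag{3.1}
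\end{equation}
Intervals in this section are sets of consecutive integers. For centered $Y_i=h_i(X_i)$ and an interval $I$, define
$$S(I)=\sum_{i\in I}Y_i,\qquad s(I)=\max\{\|S(J)\|:J\subseteq I\text{ an interval}\}.$$
The function $s$ is monotone, and subadditive on adjacent intervals. We write $B<B'$ if every point of $B$ precedes every point of $B'$. Centered variables $V_1,\dots,V_R\in L^2$ are called \emph{successive} if there are intervals $B_1<\dots<B_R$ such that $V_r$ is a function of $(X_i)_{i\in B_r}$. Put
$$b=\log_2(1+\sqrt{2c_0})<1,\qquad a=(1+b)/2<1.$$

\textbf{Lemma 3.1.} {\it If $V_1,\dots,V_R$ are successive, then $\|\sum V_r\|^2\le2R^b\sum\|V_r\|^2$.}

\textbf{Proof.} We use the following fact \cite[Lemma 5.1 of the arXiv version]{SV}. If the conditional laws of $W$ given $U$ differ pairwise by at most $\delta$ on every event, then the correlation of a function of $U$ with a function of $W$ is at most $\sqrt\delta$ in absolute value. By (3.1) this applies with $\delta=2c_0$ to $U=(X_i)_{i\le k}$ and $W=(X_i)_{i>k}$. So two successive variables satisfy $\|V+V'\|^2\le2^b(\|V\|^2+\|V'\|^2)$. Repeated bisection gives the factor $2^{b\lceil\log_2R\rceil}\le2R^b$. $\sharp$

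\medskip
\textbf{Lemma 3.2.} {\it Let $|Y_i|\le M$ and $s([1,n])\le\sigma$. For $0\le t<n$ and integers $r\ge1$, almost surely,
\begin{gather}
P\Big(\max_{t<k\le n}|S((t,k])|>r(6\sigma+M)\,\Big|\,\F_t\Big)\le(3/4)^r,\tag{3.2}\\
\big|E\big(S((t,n])\,|\,\F_t\big)\big|\le\frac{4c}{1-2c}(6\sigma+M).\tag{3.3}
\end{gather}}

\textbf{Proof.} We may assume $\sigma>0$. Let $\tau(t)$ be the first $k\in(t,n]$ with $|S((t,k])|>6\sigma$, and $\tau(t)=\infty$ if there is none. By Chebyshev's inequality and (3.1), $P(|S((k,n])|\le2\sigma\,|\,\F_k)\ge1/4$. Conditioning on the value of $\tau(t)$ gives
$$\tfrac14P(\tau(t)\le n)\le P(|S((t,n])|>4\sigma)\le\tfrac1{16}.$$
Since $\{\tau(t)\le n\}\in\F_{t+1}^n$, we obtain
\begin{equation}
P(\tau(t)\le n)\le\tfrac14,\qquad P(\tau(t)\le n\,|\,\F_t)\le\tfrac14+c\le\tfrac34.\tag{3.4}
\end{equation}
The stopping times $\tau_0=t$, $\tau_{r+1}=\tau(\tau_r)$ therefore satisfy $P(\tau_r\le n|\F_t)\le(3/4)^r$. On $\{\tau_r=\infty\}$ the maximum in (3.2) is at most $r(6\sigma+M)$. This proves (3.2).

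Let $D=\max_k\|E(S((k,n])|\F_k)\|_\infty<\infty$. With $\tau=\tau(t)$, write
$$S((t,n])=U+V,\qquad U=S((t,\tau\wedge n]),\quad V=\sum_{t<k\le n}\one(\tau=k)S((k,n]).$$
The variable $U$ is $\F_{t+1}^n$-measurable and bounded by $6\sigma+M$, so $|E(U|\F_t)-EU|\le2c(6\sigma+M)$. By (3.4), $|E(V|\F_t)|\le(1/4+c)D$ and $|EV|\le D/4$. As $EU+EV=0$, it follows that $D\le2c(6\sigma+M)+(1/2+c)D$. This is (3.3). $\sharp$

\medskip
The next lemma is a Bessel-type inequality. It limits how well a single past can predict many future blocks.

\medskip
\textbf{Lemma 3.3.} {\it Let $|Y_i|\le1$ and let $B_1<\dots<B_R$ be intervals in $(t,n]$. Put $V_r=S(B_r)/\lambda_r$, where $\lambda_r\ge\max\{1,s(B_r)\}$, and $e_r=\|E(V_r|\F_t)\|$.

(i) If numbers $g_r\ge1$ satisfy $\|\sum u_rV_r\|^2\le\sum g_ru_r^2$ for all $u\in\mathbb R^R$, then $\sum e_r^2/g_r\le Cc^2$.

(ii) In all cases, $\sum e_r\le CR^a$.}

\textbf{Proof.} Fix $u$ with $\sum g_ru_r^2\le1$. Put $Y_i'=u_rY_i/\lambda_r$ for $i\in B_r$, and $Y_i'=0$ elsewhere. Then $|Y'_i|\le1$. The sum of the $Y_i'$ over an interval consists of some complete blocks, whose sum has norm at most 1, and at most two incomplete blocks, each of norm at most 1. So (3.3) applies with $\sigma=3$ and gives $|\sum u_rE(V_r|\F_t)|\le Cc$ a.s. Taking the supremum over a countable dense set of such $u$, we get $\sum(E(V_r|\F_t))^2/g_r\le Cc^2$ a.s. Integration proves (i).

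By Lemma 3.1 one may always take $g_r=2R^b$. Then (ii) follows from the Cauchy--Schwarz inequality. $\sharp$

\medskip
\textbf{Lemma 3.4.} {\it Let $|Y_i|\le1$, and let $\PP_0$ be a partition of $[1,n]$ into $N$ intervals $Q$ with $s(Q)\le1$. Then
$$s([1,n])^2\le CN\exp\{Cc\sqrt{\log N}\}.$$}

\textbf{Proof.} We sort the covariances by scale, use Lemma 3.3 to control the scales around each point, and then solve the resulting system of linear inequalities.

\emph{Step 1: nested partitions.} For $j\ge1$, form $\PP_j$ by merging consecutive members of $\PP_{j-1}$ from left to right. Close the current union as soon as it has $s\ge2^j$ or consists of four members. Whatever remains at the end is the last member of $\PP_j$. By induction and subadditivity,
$$s(J)<2^{j+1},\qquad J\in\PP_j.$$
Hence every member of $\PP_j$ other than the last contains at least two members of $\PP_{j-1}$. In particular $\PP_j=\{[1,n]\}$ for $j\ge\log_2N$. Put $K=\max\{K_0,\lceil\log_2N\rceil\}$, where the integer $K_0=K_0(c_0)\ge1$ is chosen in Step 4.

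Number the members of $\PP_j$ from left to right. Let $\Delta_j(x,y)$ be the number of the member containing $y$ minus the number of the member containing $x$. For $x\le y$ it is nonincreasing in $j$, vanishes for $j\ge K$, and satisfies
\begin{equation}
\Delta_{j+1}(x,y)\ge2\ \Longrightarrow\ \Delta_j(x,y)\ge3.\tag{3.5}
\end{equation}
A \emph{node of level $j$} is a member $J$ of $\PP_j$ that is neither first nor last. Its weight is $w_J=4^j$, and $J^-$ denotes its left neighbor in $\PP_j$. An interval is a node of at most one level, and two nodes are nested or disjoint. For a node $J$ of level $j$ and any $x\in J^-$, put
$$B_J=\{y:\ \Delta_j(x,y)\ge3,\ \Delta_{j+1}(x,y)\le2\}.$$
This is an interval, possibly empty, to the right of $J$, and it does not depend on $x$. We need three properties.

(a) The sets $J^-\times B_J$ partition $\{(x,y):\Delta_0(x,y)\ge3\}$. Indeed, for each such pair there is exactly one $j$ with $\Delta_j\ge3$ and $\Delta_{j+1}\le2$.

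(b) The set $J^-\cup B_J$ lies in at most three consecutive members of $\PP_{j+1}$. Thus $s(B_J)\le12\cdot2^j$, and $3\le\Delta_j\le11$ on $J^-\times B_J$. Consequently, for nodes of one level whose numbers are congruent modulo 9, the intervals $B_J$ are disjoint.

(c) For nodes that contain a given point $t$ and have levels of the same parity, the intervals $B_J$ are disjoint and lie to the right of $t$. To see this, put $r_j=\max\{y:\Delta_j(t,y)\le1\}$, which is nondecreasing in $j$. If $J\ni t$ has level $j$ and $y\in B_J$, then $\Delta_j(t,y)\ge2$ and $\Delta_{j+1}(t,y)\le2$. By (3.5), $\Delta_{j+2}(t,y)\le1$. So $B_J\subseteq(r_j,r_{j+2}]$.

\emph{Step 2: the linear inequalities.} For a node $J$ of level $j$, choose a subinterval $B'_J\subseteq B_J$ maximizing $\|E(S(B'_J)|\F_{\max J^-})\|$, and put
$$V_J=\frac{S(B'_J)}{12\cdot2^j},\qquad e_J=\|E(V_J|\F_{\max J^-})\|.$$
By (b), $\|V_J\|\le1$. For an interval $I$, let $N(I)$ be the number of members of $\PP_0$ that meet $I$.

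Expand $\|S(I)\|^2=\sum_{x,y\in I}EY_xY_y$. Grouped by members of $\PP_0$, the pairs with $|\Delta_0(x,y)|\le2$ contribute at most $5N(I)$. By (a), the other pairs contribute
$$\sum_J2E\big[S(J^-\cap I)\,S(B_J\cap I)\big].$$
A term of this sum vanishes unless $J\subsetneq I$. Conditioning on $\F_{\max J^-}$ bounds it by $2\cdot2^{j+1}\cdot12\cdot2^je_J=48e_Jw_J$. The resulting bound is monotone in $I$, so
\begin{equation}
s(I)^2\le5N(I)+48\sum_{J\subsetneq I}e_Jw_J.\tag{3.6}
\end{equation}
Here and below $J$ runs over nodes. Next, every $I\in\PP_j$ other than the last satisfies
\begin{equation}
4^j\le5N(I)+48\sum_{J\subsetneq I}e_Jw_J.\tag{3.7}
\end{equation}
This is clear for $j=0$. For $j\ge1$ it follows from (3.6) if $s(I)\ge2^j$. Otherwise $I$ consists of four members of $\PP_{j-1}$, none of them last, and we add their four inequalities.

\emph{Step 3: the nodes containing one point.} Let $J\subsetneq J'$ be nodes whose levels differ by $d=d(J,J')$. Call the pair \emph{bad} if $|EV_JV_{J'}|>d^{-2}$, and put
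$$g_J=1+\sum_{J':\,(J,J')\text{ bad}}d(J,J')^2.$$
For real $u,u'$, the quantity $2|uu'EV_JV_{J'}|$ is at most $d^2u^2+d^{-2}u'^2$ if the pair is bad, and at most $d^{-2}(u^2+u'^2)$ otherwise. A point $t$ lies in at most one node of each level, and $1+2\sum d^{-2}<5$. Therefore
$$\Big\|\sum_{J\ni t}u_JV_J\Big\|^2\le5\sum_{J\ni t}g_Ju_J^2\quad\text{for all real }u_J.$$
Also $e_J\le\|E(V_J|\F_t)\|$ for $t\in J$. By (c), Lemma 3.3 applies to the even and the odd levels separately. It gives
\begin{equation}
\sum_{J\ni t}\frac{e_J^2}{g_J}\le Cc^2,\qquad\sum_{J\in\mathcal E}e_J\le C|\mathcal E|^a\tag{3.8}
\end{equation}
for every set $\mathcal E$ of nodes containing $t$.

Bad pairs are rare. Fix $J'$ and $d$. Among the nodes $J$ with $(J,J')$ bad and $d(J,J')=d$, consider those in one residue class modulo 9, say $R$ of them. By (b), their $V_J$ are successive. With suitable signs, Lemma 3.1 gives
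$$Rd^{-2}\le E\Big[V_{J'}\sum\pm V_J\Big]\le\sqrt2R^a.$$
Hence
\begin{equation}
\#\{J:\ (J,J')\text{ bad},\ d(J,J')=d\}\le Cd^{2/(1-a)}.\tag{3.9}
\end{equation}

\emph{Step 4: solving the inequalities.} Let $\delta=c/\sqrt K$, and let $A>0$ satisfy $A\delta\le1/2$. For each node $J$ define
$$\beta_J=48e_J\one(e_J>\delta g_J)+A\delta,\qquad\pi_J=\prod_{J'\supsetneq J}(1+\beta_{J'}).$$
Then $48e_J-\beta_J\le\delta(48g_J-A)$, and by telescoping $\pi_J=1+\sum_{J'\supsetneq J}\beta_{J'}\pi_{J'}$. Multiply (3.7) for each node $I$ by $\beta_I\pi_I$, sum over all nodes, and add (3.6) for $[1,n]$. This gives
$$s([1,n])^2+\sum_J\beta_J\pi_Jw_J\le5\sum_{Q\in\PP_0}\prod_{J\supseteq Q}(1+\beta_J)+48\sum_Je_J\pi_Jw_J,$$
and hence
\begin{equation}
s([1,n])^2\le5N\max_t\exp\Big\{\sum_{J\ni t}\beta_J\Big\}+\delta\sum_J(48g_J-A)\pi_Jw_J.\tag{3.10}
\end{equation}

If $J\subsetneq J'$ and $d(J,J')=d$, then $\pi_J/\pi_{J'}$ is a product over at most $d$ nested nodes. By the second inequality in (3.8) and $a<1$,
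$$\frac{\pi_Jw_J}{\pi_{J'}w_{J'}}\le4^{-d}\exp\{Cd^a+d/2\}\le C_12^{-d}.$$
Summing over bad pairs with the help of (3.9), we find
$$\sum_Jg_J\pi_Jw_J\le\Big(1+CC_1\sum_{d\ge1}d^{2+2/(1-a)}2^{-d}\Big)\sum_J\pi_Jw_J=C_2\sum_J\pi_Jw_J.$$
The constant $C_2$ does not depend on $A$ or $K$. So we may take $A=48C_2$ and $K_0\ge4A^2$, which ensures $A\delta\le1/2$. The last term in (3.10) is then nonpositive. Finally, by the first inequality in (3.8),
$$\sum_{J\ni t}\beta_J\le\frac{48}\delta\sum_{J\ni t}\frac{e_J^2}{g_J}+A\delta K\le Cc\sqrt K.$$
Since $\sqrt K\le C+C\sqrt{\log N}$, the lemma follows. $\sharp$

\medskip
\textbf{Lemma 3.5.} {\it Let $Z_i=h_i(X_i)\in L^2$, not necessarily centered, and let $\mu=\sum_{i\le n}P(Z_i\ne0)$.

(i) If $\mu\le1/4$, then $E(\sum|Z_i|)^2\le56\sum EZ_i^2$.

(ii) If $|Z_i|\le1$, then $\Var(\sum Z_i)\le C(1+\mu)\exp\{Cc\sqrt{\log n}\}$.}

\textbf{Proof.} (i) Let $N_i=\#\{k>i:Z_k\ne0\}$. By (3.1), $P(N_i\ge1|\F_i)\le3/4$ for all $i$. Conditioning at the successive nonzero terms gives $P(N_i\ge r|\F_i)\le(3/4)^r$. Thus
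$$E((N_i+1)^2|\F_i)\le\sum_{r\ge0}(2r+1)(3/4)^r=28.$$
The indices with $Z_i\ne0$ have distinct values of $N_i$. By the Cauchy--Schwarz inequality, $(\sum|Z_i|)^2\le2\sum Z_i^2(N_i+1)^2$. Now take expectations.

(ii) Partition $[1,n]$ from left to right, closing an interval as soon as the sum of $P(Z_i\ne0)$ over it exceeds $1/4$. This gives $N\le\min\{n,1+4\mu\}$ intervals. Part (i) applies to each of them after its last index is removed. So the sum of the $Z_i$ over any of their subintervals has standard deviation at most $\sqrt{14}+1<5$. Apply Lemma 3.4 to $Y_i=(Z_i-EZ_i)/5$. $\sharp$

\medskip
The last lemma supplies the extremal example.

\medskip
\textbf{Lemma 3.6.} {\it There is an absolute constant $\kappa_0>0$ with the following property. For $0<c<1/2$ and every integer $K\ge1$, there is a random vector $\zeta\in\{-1,1\}^{2^K}$, distributed as $-\zeta$ and with $\varphi(1)\le c$, whose sum $T$ satisfies
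$$2^Ke^{\kappa_0c\sqrt K}\le ET^2\le2^Ke^{\sqrt K},\qquad ET^4\le4(ET^2)^2.$$}

\textbf{Proof.} Let $\varepsilon=\theta c/\sqrt K$, where $\theta\le1/4$ is a small positive absolute constant. Put $\psi(z)=\max\{-1,\min\{z,1\}\}$, and let $T(x)$ be the sum of the coordinates of $x$. Start from the uniform law $\mu_0$ on $\{-1,1\}$. Given $\mu_j$ on $\{-1,1\}^{2^j}$, put $\sigma_j^2=\int T^2d\mu_j$ and
\begin{equation}
\mu_{j+1}(x,y)=\mu_j(x)\mu_j(y)\big[1+\varepsilon\psi(T(x)/\sigma_j)\psi(T(y)/\sigma_j)\big].\tag{3.11}
\end{equation}
Since $\psi$ is odd, every $\mu_j$ is a probability law invariant under $x\mapsto-x$. Let $\zeta$ have law $\mu_K$.

\emph{Moments.} Let $Z=T/\sigma_j$ under $\mu_j$, and $k_j=EZ^4$. Expanding (3.11) gives
$$\sigma_{j+1}^2=2\sigma_j^2\big(1+\varepsilon(E[Z\psi(Z)])^2\big),$$
$$k_{j+1}\le\tfrac14\big(2k_j+6+8\varepsilon E[Z^3\psi(Z)]E[Z\psi(Z)]\big).$$
Here $0\le E[Z\psi(Z)]\le1$, $E[Z^3\psi(Z)]\le\sqrt{k_j}$ and $\varepsilon\le1/8$. By induction $k_j\le4$. The inequality $z\psi(z)\ge z^2-4z^4/27$ then gives $E[Z\psi(Z)]\ge1/3$. Hence $2^K(1+\varepsilon/9)^K\le\sigma_K^2\le2^K(1+\varepsilon)^K$, and the moment bounds hold with $\kappa_0=\theta/10$.

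\emph{Dependence.} Fix $1\le t<2^K$ and the values of $\zeta_1,\dots,\zeta_t$. The maximal dyadic intervals in $(t,2^K]$ have distinct lengths. Denote them by $D_i$, where $|D_i|=2^i$, and let $\nu$ be the product of the laws $\mu_i$ on these intervals. Under $\nu$ the normalized sums $z_i=T(x_{D_i})/\sigma_i$ are independent, with $E_\nu z_i^2=1$.

Unfolding (3.11) writes $\mu_K$ as a constant times a product of brackets, one for each dyadic interval of length $2^{j+1}$, $0\le j<K$. The brackets inside $[1,t]$ are now constants, and those inside $(t,2^K]$ make up $\nu$. So the conditional law of $(\zeta_i)_{i>t}$ has $\nu$-density $e^H/E_\nu e^H$, where $e^H$ is the product of the brackets of the intervals containing both $t$ and $t+1$.

There is at most one such interval for each $j$. Each of its halves meets $(t,2^K]$ in a union of intervals $D_i$ with $i\le j$. Thus $H$ is a function of the $z_i$, and its formula makes sense for all real $z_i$. Since $\sigma_i/\sigma_j\le2^{-(j-i)/2}$, moving one $z_i$ from $0$ to $z$ changes $H$ by at most
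$$2\varepsilon\sum_{d\ge0}\min\{2,2^{-d/2}|z|\}\le\eta\log(1+|z|),\qquad\eta=A_0\varepsilon,$$
where $A_0$ is an absolute constant. Take $\theta$ so small that $8A_0^2\theta^2\le1$; in particular $\eta\le1/2$. The move then multiplies $e^H$ by a factor in $[1-\eta|z|,1+\eta|z|]$.

Reveal the $z_i$ one at a time, and let $M_l$ be the conditional $\nu$-expectation of $e^H$ after $l$ of them. The preceding bound survives averaging over the unrevealed variables. So, given the first $l-1$ variables, $M_l$ is a constant times $1+\omega$, where $|\omega|\le\eta|z_i|$ and $z_i$ is the $l$th variable. The conditional second moment of $M_l/M_{l-1}$ is therefore
$$1+\frac{\Var\omega}{(1+E\omega)^2}\le1+\frac{\eta^2}{(1-\eta)^2}\le1+4\eta^2.$$
Hence the density $e^H/E_\nu e^H$ has second moment at most $\exp\{4A_0^2\theta^2c^2\}\le1+c^2$. By the Cauchy--Schwarz inequality, the conditional law differs from $\nu$ by at most $c/2$ on every event. As $\nu$ does not depend on the fixed values, the same holds for the unconditional law. Thus $\varphi(1)\le c$. $\sharp$

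\section{Proofs of main results}

\textbf{Proof of Theorem 2.1.} First let $m=1$. We may assume $v_n=1$. With $k_0=\lceil\log_2n\rceil$, write
$$Y_i=Y_i\one(|Y_i|>2)+\sum_{k=0}^{k_0-1}Y_i\one(2^{-k}<|Y_i|\le2^{1-k})+Y_i\one(|Y_i|\le2^{1-k_0}),$$
and sum each part over $i$. Since $\sum P(|Y_i|>2)\le1/4$, Lemma 3.5(i) bounds the standard deviation of the first sum by $\sqrt{56}$. The last sum is at most 2 in absolute value. Since $\sum P(|Y_i|>2^{-k})\le4^k$, Lemma 3.5(ii) bounds the standard deviation of the $k$th middle sum by
$$C2^{1-k}(1+4^k)^{1/2}e^{Cc\sqrt{\log n}}\le Ce^{Cc\sqrt{\log n}}.$$
The triangle inequality gives (2.2).

For general $m$, split the indices into residue classes modulo $m$. Each class is a sequence with $\varphi(1)\le c$. Let $v^{(l)}$ be the contribution of the $l$th class to $v_n$. By the case $m=1$, applied with some terms replaced by zero, every sum of consecutive terms of this class has norm at most $\sigma_l=(L_nv^{(l)})^{1/2}$. Moreover $\sum_l\sigma_l\le(mL_nv_n)^{1/2}$. This proves (2.2). Applying (3.2) with $t=0$ to each class proves (2.3). $\sharp$

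\medskip
\textbf{Proof of Theorem 2.2.} Let $W_i$ be i.i.d. uniform on $(0,1)$ and independent of the $X_i$. Put
$$U_i=F(X_i-)+W_i\big(F(X_i)-F(X_i-)\big).$$
The $U_i$ are uniform and satisfy (2.1), and $X_i=F^{-1}(U_i)$ a.s. If $G_n$ is their empirical distribution function, then $F_n=G_n\circ F$. So it suffices to prove (2.4) for $G_n$.

Apply (2.3) to the centered indicators of $(j/n,k/n]$, $0\le j<k\le n$, with $M=1$, $v_n\le k-j$ and $r=\lceil14\log n\rceil$. There are at most $n^2$ such intervals, and $(3/4)^r\le n^{-4}$. By the Borel--Cantelli lemma, a.s. for all large $n$, the number of observations in each of them differs from its mean by at most $r(6\sqrt{mL_n(k-j)}+m)$.

An arbitrary interval $(u,v]\subseteq(0,1]$ lies between two grid intervals, the smaller possibly empty, whose lengths differ from $v-u$ by at most $2/n$. Hence
$$n|G_n(v)-G_n(u)-(v-u)|\le r\Big(6\sqrt{mL_n(n(v-u)+2)}+m\Big)+2.$$
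For large $n$, constants, $m$ and powers of $\log n$ are absorbed by a factor $e^{c\sqrt{\log n}}$. This gives (2.4). $\sharp$

\medskip
\textbf{Proof of Theorem 2.3.} Keep the notation above, and let $\Lambda_n=e^{Cc\sqrt{\log n}}$ be the factor in (2.4) for $G_n$. The following bounds hold a.s. for all large $n$, uniformly in $p\in[p_1,p_2]$.

Put $u_n=G_n^{-1}(p)$, so that $\xi_{p,n}=F^{-1}(u_n)$. Letting $x\uparrow y$ in (2.4) shows that all jumps of $G_n$ are at most $\Lambda_n/n$. So $|G_n(u_n)-p|\le\Lambda_n/n$, whether or not there are ties. Also (2.4) gives $\sup_{0\le u\le1}|G_n(u)-u|\le2\Lambda_nn^{-1/2}$, and hence $|u_n-p|\le3\Lambda_nn^{-1/2}$. Applying (2.4) between $p$ and $u_n$, we obtain
\begin{equation}
u_n-p=-(G_n(p)-p)+O\big(\Lambda_n^{3/2}n^{-3/4}\big).\tag{4.1}
\end{equation}
The function $F^{-1}$ has the Lipschitz derivative $1/f(F^{-1})$ on a neighborhood of $[p_1,p_2]$. Thus
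$$\xi_{p,n}-\xi_p=\frac{u_n-p}{f(\xi_p)}+O(\Lambda_n^2/n).$$
Since $F(\xi_p)=p$, we have $G_n(p)=F_n(\xi_p)$, and (2.5) follows from (4.1). $\sharp$

\medskip
\textbf{Proof of Theorem 2.4.} Concatenate independent vectors from Lemma 3.6, with $K=10^k$ for the $k$th one, to obtain signs $\zeta_1,\zeta_2,\dots$. Put $X_i=(1+\zeta_iW_i)/2$, where the $W_i$ are i.i.d. uniform on $(0,1)$ and independent of the signs. The $X_i$ are uniform, have no ties a.s., and satisfy $\varphi(1)\le c$.

Consider the $k$th block. Let $N=2^K$ be its length, $T$ the sum of its signs, and $\sigma^2=ET^2$. Let $\ell$ be the total length of the earlier blocks, and $n=N+\ell$. As $k\to\infty$,
\begin{equation}
Ne^{\kappa_0c\sqrt K}\le\sigma^2\le N^{1+o(1)},\qquad\ell\le2N^{1/10}=o(\sqrt\sigma),\qquad K\ge\log n.\tag{4.2}
\end{equation}
Take $\kappa=\kappa_0/5$. The assertion about variances follows from $ES_n^2\ge\sigma^2/4$ and $v_n=n/4$.

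By symmetry and the Paley--Zygmund and Chebyshev inequalities,
$$P(\sigma/2\le T\le10\sigma)\ge\tfrac12\big(\tfrac9{64}-\tfrac1{100}\big)>0.$$
On this event put $x=1/2+(T/2+\sqrt T)/N$, and let $B$ be the number of observations of the block in $(1/2,x]$. Given the signs, $B$ is binomial with parameters $(N+T)/2$ and $(T+2\sqrt T)/N$. By (4.2), its mean is $T/2+\sqrt T+o(\sqrt T)$ and its variance is $(1+o(1))T/2$, uniformly in $T\in[\sigma/2,10\sigma]$. By the Berry--Esseen theorem, the conditional probability that $B\le T/2-\sqrt T$ tends uniformly to $\Phi(-2\sqrt2)>0$, where $\Phi$ is the standard normal distribution function.

The events
$$E_k=\{\sigma/2\le T\le10\sigma,\ B\le T/2-\sqrt T\}$$
therefore have probabilities bounded below for large $k$. They depend on different blocks and are independent, so a.s. infinitely many of them occur.

The block has $(N-T)/2$ observations below $1/2$. So on $E_k$, for large $k$,
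$$nF_n(x)\le\ell+N/2-\sqrt T<n/2,$$
which means that $\xi_{1/2,n}>x$. Also $F_n(1/2)-1/2\ge-(T+\ell)/(2N)$. Adding these bounds and using (4.2), we get
$$R_n(1/2)\ge\frac{\sqrt T-\ell/2}N\ge\frac{\sqrt\sigma}{2N}\ge\tfrac12n^{-3/4}e^{\kappa_0c\sqrt{\log n}/4}\ge n^{-3/4}e^{\kappa c\sqrt{\log n}}$$
on $E_k$ for all large $k$. This proves (2.6). $\sharp$

\medskip
\textbf{Proof of Theorem 2.5.} Put $X_i=(1+\zeta W_i)/2$, where $\zeta$ is a single fair sign independent of the i.i.d. uniform variables $W_i$. The past determines $\zeta$. The unconditional law of the future is the average of the two mutually singular conditional laws, so $\varphi(n)=1/2$ for all $n\ge1$. Given $\zeta$, the observations are i.i.d. uniform on one half of $(0,1)$. Hence $\xi_{1/2,n}\to1/2+\zeta/4$ a.s. $\sharp$

\end{document}
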